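\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}[2]{\|#1\|_{\mathrm{P},#2}}
\DeclareMathOperator{\soft}{sp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Depth-Independent Estimates of the Cost of Learning\\ Norm-Bounded Networks}
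\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimates independent of depth, width and dimension are derived for the polynomial approximation of deep networks. A network of path norm $Q$, with an activation such as $\tanh$ or $\sin$, is shown to lie within $\eps$ of a polynomial of degree $O(Q/\eps)$. Consequently, one fixed kernel method learns all such networks agnostically, under every distribution on the unit ball of $\R^d$, in time $d\,e^{O(Q/\eps)}$. Both bounds are already optimal for one neuron, the second among kernel methods. For ReLU networks of fixed depth $L$, the degree is $Q/\eps$ up to powers of $\log\log(Q/\eps)$, whereas earlier learning algorithms had an exponent of order $\eps^{-L}$. For ReLU networks of arbitrary depth, it is quasi-polynomial in $Q/\eps$. The main tool is the weighted path norm, with the operator Lipschitz constant of the activation as the weight.
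\end{abstract}

\section{Introduction}

A basic question about deep networks is how much harder depth makes them to learn. For networks of bounded norm, the statistical answer is that it matters little. Norm-based generalization bounds depend on the depth mildly or not at all~\cite{nts,grs,emw,nn}. These bounds, however, do not tell us how to find a good predictor.

The known algorithms that compete with a whole class of norm-bounded networks, under every data distribution, replace the network by a polynomial or a power series and run a kernel method~\cite{sss,zlj,gkkt}. For one ReLU neuron, accuracy $\eps$ requires degree $1/\eps$, and the running time is exponential in this degree. A deep network is approximated layer by layer, so the degrees multiply. With $L$ hidden layers the exponent becomes of order $\eps^{-L}$~\cite{gkkt}. The same growth appears when a deep network is converted into a two-layer one~\cite{vjob}. These works leave open whether the exponent has to grow in this way with the depth.

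We show that it does not. Let $Q$ bound the ordinary path norm, which is at most the product of the Frobenius norms of the layers, and let $R=Q/\eps$. We obtain degree $k$ and learning time $d\,e^{O(k)}$ with the following values of $k$.
\begin{enumerate}
\item For $\tanh$, $\arctan$, $\sin$ and the logistic function, $k=O(R)$ at every depth.
\item For ReLU, $k=O\big(R(\log\log R)^L\big)$ at each fixed depth $L$. For every Lipschitz activation, $k=R^{1+o(1)}$ at each fixed depth.
\item For ReLU, $k=R^{O(\log R)}$ uniformly in the depth.
\end{enumerate}
We also prove that $k=\Omega(R)$ is necessary at depth one, for polynomials and for every kernel.

The starting point is the weighted path norm of E, Ma and Wang~\cite{emw}. It charges a path a fixed factor for each nonlinearity, and nothing for a skip connection. The factor pays for what one nonlinearity costs in Rademacher complexity, so an induction over the layers closes with no dependence on their number. Degree cannot be treated directly in this way, since one nonlinearity multiplies it by about $1/\eps$. We therefore look for a quantity that controls the degree and that a nonlinearity multiplies only by a constant. The Schur multiplier norm of the difference quotients has this property. It allows us to pass to a polynomial once, at the output.

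Section~\ref{sec:main} describes the setting, states the results and outlines the argument. The proofs are in Section~\ref{sec:proof}. Section~\ref{sec:compare} compares the results with earlier work and with lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Notations}
The domain $\Omega$ is either the Euclidean unit ball of $\R^d$ or the cube $[-1,1]^d$, and $|\cdot|_*$ is the dual norm ($l_2$ or $l_1$ respectively). The letters $C$ and $c$ denote positive absolute constants, and logarithms are natural. We write $t_+=\max\{t,0\}$ for ReLU. For a polynomial $p$, $\|p\|_\cA$ is the sum of the absolute values of its coefficients.

\section{Setup of the problem and the main theorems}\label{sec:main}

\subsection{Setup}

We consider residual networks with activation $\sigma$,
\begin{equation}\label{eq:net}
h_0=Vx,\qquad h_l=h_{l-1}+U_l\,\sigma(W_lh_{l-1}+b_l),\quad l=1,\dots,L,\qquad f(x;\theta)=u^\top h_L .
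\end{equation}
Here $h_l\in\R^D$, and all widths are arbitrary. Every feedforward network has this form, since each neuron can write to a coordinate of its own.

For the learning problem, $\Omega$ is the ball. The samples $(x_i,y_i)$ are drawn independently from an arbitrary distribution on $\Omega\times\R$, and no relation between $x$ and $y$ is assumed. The loss $\ell(t,y)\ge0$ is convex and $1$-Lipschitz in $t$, with $\E\,\ell(0,y)<\infty$. The population risk is $\cL(h)=\E\,\ell(h(x),y)$.

\subsection{Function spaces and norms}

\begin{definition}[Weighted path norm]
Let $v_j$ be the norm $|\cdot|_*$ of the $j$-th row of $V$. For $\lambda>0$, put
\[
\pn{\theta}{\lambda}=|u|^\top(I+\lambda|U_L||W_L|)\cdots(I+\lambda|U_1||W_1|)\,v,
\]
with absolute values taken entrywise. Let $\cF^Q_\lambda$ be the set of networks with $\pn{\theta}{\lambda}\le Q$ and $|f(0;\theta)|\le Q$.
\end{definition}

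The choice $\lambda=3$ gives the norm of~\cite{emw}, and $\lambda=1$ gives the ordinary path norm. For a fully connected network on the ball, we take $V$ to be the first weight matrix. The Cauchy--Schwarz inequality then bounds $\pn{\theta}{1}$ by the product of the Frobenius norms.

\begin{definition}[Multiplier norm]
For a complex function $K(z,z')$, let $\gamma(K)$ be the infimum of $\sup_z\|a(z)\|\sup_{z'}\|b(z')\|$ over all Hilbert space factorizations $K(z,z')=\langle a(z),b(z')\rangle$. For a function $f$ on a subset of $\R^D$, put
\[
M(f)=\inf\Big\{\sum_j\gamma(K_j):\ f(z)-f(z')=\sum_j(z_j-z_j')K_j(z,z')\text{ for all }z,z'\Big\}.
\]
\end{definition}

Clearly $|K|\le\gamma(K)$. Direct sums show that $\gamma$ is subadditive. This extends to series, and to integrals of measurably factorized kernels. Tensor products show that $\gamma(KK')\le\gamma(K)\gamma(K')$. Hence $M$ is a seminorm that vanishes on constants and satisfies the chain rule
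\begin{equation}\label{eq:chain}
M(\sigma\circ f)\le M(\sigma)M(f),
\end{equation}
where $\sigma$ may be restricted to the range of $f$. In one variable, $M$ is the operator Lipschitz constant~\cite{ap}, although we do not use this fact.

Suppose that $\sigma'(t)=\int e^{it\xi}\mu(d\xi)$ for a finite positive measure $\mu$. The difference quotient of $\sigma$ is then $\int_0^1\!\int e^{irt\xi}e^{i(1-r)t'\xi}\mu(d\xi)\,dr$, which gives the classical bound $M(\sigma)\le\sigma'(0)$. Therefore
\begin{equation}\label{eq:examples}
M(\sigma)\le1\quad\text{for $\tanh$, $\arctan$, $\sin$ and the logistic function.}
\end{equation}

\begin{definition}[Kernel and Barron norms]
On the ball, $\cH$ is the reproducing kernel Hilbert space of $\kappa(x,x')=(1-x^\top x'/2)^{-1}$, the kernel used in~\cite{sss}. On either domain, $\|h\|_\cB$ is the infimum of $\int(|w|_*+|b|)\,d|\mu|$ over the representations $h(x)=\int(w^\top x+b)_+\,\mu(dw,db)$.
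\end{definition}

A feature map for $\kappa$ is $x\mapsto(2^{-r/2}x^{\otimes r})_{r\ge0}$. So for every tensor $A$ of order $r$,
\begin{equation}\label{eq:tensor}
\|\langle A,x^{\otimes r}\rangle\|_\cH\le2^{r/2}\|A\|_2 .
\end{equation}

\subsection{Main theorems}

Throughout, $R=Q/\eps\ge8$. The depth is arbitrary unless it appears in the bound.

\begin{theorem}[Polynomial approximation]\label{thm:main}
For every $f\in\cF^Q_\lambda$ there is a polynomial $p$ with
\begin{equation}\label{eq:goal}
\sup_\Omega|f-p|\le\eps,\qquad\deg p\le k,\qquad\text{and, on the ball,}\quad\|p\|_\cH\le Qe^k,
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] $M(\sigma)\le\lambda$ and $k=100R$.
\item[(b)] $\sigma$ is ReLU, $\lambda\ge1+\pi^{-1}\log\log(72R)$ and $k=100R$. For $\lambda=1$, one can take
\[
k=100R\,\big(1+\pi^{-1}\log\log(18LR)\big)^L .
\]
\item[(c)] $\sigma$ is $1$-Lipschitz, $\lambda>1$ and $k=CR^{\alpha(\lambda)}$. The exponent $\alpha(\lambda)$ is finite and depends only on $\lambda$. It satisfies $\alpha(3)\le11$ and tends to $1$ as $\lambda\to\infty$. For $\lambda=1$, one can take $k=R\,(C\log R)^{2L}$.
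\end{enumerate}
\end{theorem}

The learning algorithm is one pass of stochastic gradient descent in $\cH$. With $\ell'$ a subgradient in the first variable, put
\begin{equation}\label{eq:sgd}
\phi_1=0,\qquad\phi_{i+1}=\phi_i-Qn^{-1/4}\,\ell'(\phi_i(x_i),y_i)\,\kappa(x_i,\cdot),\qquad\hat h=\frac1n\sum_{i=1}^n\phi_i .
\end{equation}
This takes $O(n^2d)$ arithmetic operations and $n$ evaluations of $\ell'$.

\begin{theorem}[A priori estimate]\label{thm:learn}
Let $k\ge R$, and let $\cF$ be a class whose members all admit a polynomial satisfying \eqref{eq:goal}. If $n\ge e^{4k}$, then for every data distribution
\[
\E\,\cL(\hat h)\le\inf_{f\in\cF}\cL(f)+2\eps .
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item By \eqref{eq:examples}, case (a) covers the usual sigmoidal networks with the ordinary path norm. For $n\ge C$, the excess risk over the best such network of any size is at most $CQ/\log n$.
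\item The algorithm does not depend on the architecture or on the activation.
\item The weight $3$ of~\cite{emw} meets the condition in (b) for all $R\le10^{230}$. Case (c) covers this weight for every $R$.
\end{enumerate}
\end{remark}

\subsection{Extension to ReLU networks with the ordinary path norm}

For ReLU, we can remove the weight and the restriction on the depth at the same time. Here we assume $b_l=0$. As in~\cite{emw}, biases can be supplied by a constant input coordinate, and they then count toward the norm.

\begin{theorem}\label{thm:plain}
For ReLU networks in $\cF^Q_1$ with $b_l=0$, of any depth and width, \eqref{eq:goal} holds with $k=R^{C\log R}$.
\end{theorem}

Thus, for fixed $Q/\eps$, all ReLU networks whose Frobenius norms have product at most $Q$ can be learned in time linear in $d$. The polynomials also give shallow networks whose size does not depend on $d$.

\begin{corollary}\label{cor:barron}
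In Theorem~\ref{thm:main}(c) and in Theorem~\ref{thm:plain}, one can also require $\|p\|_\cB\le Qe^k$. For every probability measure $\nu$ on $\Omega$, some two-layer ReLU network of width $\lceil R^2e^{2k}\rceil$ is then within $2\eps$ of $f$ in $L^2(\nu)$.
\end{corollary}

\subsection{Proof sketch}

Let $z_j=(Vx)_j/v_j$, with $z_j=0$ if $v_j=0$. We regard the network as a function of $z\in[-1,1]^D$, and $\|\cdot\|_\infty$ refers to this cube. The first step is an abstract form of the induction in~\cite{emw}.

\begin{lemma}\label{lem:path}
Let $\cK$ be a convex symmetric set of real functions on $[-1,1]^D$ that contains the coordinates and is invariant under adding constants. Suppose that $\sigma(tg)\in\lambda t\cK$ for all $g\in\cK$ and $t>0$. Then $\pn{\theta}{\lambda}\le Q$ implies $f\in Q\cK$.
\end{lemma}

By \eqref{eq:chain}, this applies to $\cK=\{g:M(g)\le1\}$ whenever $M(\sigma)\le\lambda$. The central step is a dimension-free Jackson theorem for this set.

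\begin{theorem}\label{thm:jackson}
Let $f:[-1,1]^D\to\R$ satisfy $M(f)\le1$ and $f(0)=0$. For every integer $N\ge1$, there is a polynomial $p$ of degree at most $8N$ with $\|f-p\|_\infty\le5/N$. After any substitution $z_j=w_j^\top x$ with $|w_j|_2\le1$, it satisfies $\|p\|_\cH\le2\cdot7^N$.
\end{theorem}

ReLU is not operator Lipschitz. Kato~\cite{kato} showed, however, that it fails by at most an iterated logarithm. We need the following explicit version.

\begin{lemma}\label{lem:relu}
For $0<\eta\le1$, the function $\sigma_\eta(t)=\frac12\big(t+\sqrt{t^2+\eta^2}\big)$ on $[-1,1]$ satisfies
\[
M(\sigma_\eta)\le\lambda_\eta:=1+\pi^{-1}\log\log(9/\eta).
\]
\end{lemma}

For a general Lipschitz activation we use a second set. For real $k\ge1$, let $\cP_k$ consist of the polynomials in $z$ with $\deg p\le k$ and $\|p\|_\cA\le e^k$. For $0<s<1$, let $\cK_s$ consist of the functions $b+g$, where $b$ is constant, $\|g\|_\infty\le1$, and for every $k\ge1$ some $p\in\cP_k$ has $\|g-p\|_\infty\le k^{-s}$. This set is convex and symmetric, and it contains the coordinates.

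\begin{lemma}\label{lem:compose}
If $g\in\cK_s$ and $\phi$ is $1$-Lipschitz, then $\phi\circ g\in\Lambda(s)\cK_s$, where
\[
\Lambda(s)=(1+s)\Big(\frac{2400}{s(1-s)^2}\Big)^{s}.
\]
\end{lemma}

Finally, a ReLU network with a small ordinary path norm is close to a residual network with a small weighted path norm.

\begin{lemma}\label{lem:thin}
Let $f$ be a ReLU network without biases, with $\pn{\theta}{1}\le1$, and let $0<\eta\le1$. There is a ReLU network $\tilde f$ without biases such that
\[
\|f-\tilde f\|_\infty\le\eta,\qquad\pn{\tilde\theta}{1}\le1,\qquad\pn{\tilde\theta}{1+\eta^2/3}\le3 .
\]
\end{lemma}

This reduces Theorem~\ref{thm:plain} to depth $O(R^3)$, where we conclude by analytic continuation.

\section{Proof}\label{sec:proof}

\subsection{Induction along the paths}

Unroll the skip connections in \eqref{eq:net}. The output and each preactivation then have the form $a=b+\sum_jc_jz_j+\sum_gc_gg$, where $g$ runs over earlier neurons. Define polynomials in $\lambda$ by
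\begin{equation}\label{eq:rec}
\Pi_a(\lambda)=\sum_j|c_j|+\sum_g|c_g|\,\Pi_g(\lambda),\qquad\Pi_{\sigma(a)}(\lambda)=\lambda\,\Pi_a(\lambda).
\end{equation}
They have nonnegative coefficients and degree at most $L$. Expanding the matrix product gives $\Pi_f(\lambda)\le\pn{\theta}{\lambda}$. Equality holds when every neuron has its own coordinate.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
A node with $\Pi(\lambda)=0$ is constant. We claim that every other node belongs to $\Pi(\lambda)\cK$. For a linear combination, this follows from convexity, symmetry and invariance under constants. For a neuron, it is the hypothesis on $\sigma$. Induction over the nodes proves the claim.
\end{proof}

\subsection{From multipliers to polynomials}

The isometry below is the ``lurking isometry'' of operator theory~\cite{agler}. The same construction turns the quantum adversary bound into a query algorithm~\cite{lmrss,by}, and the averaging in Step 2 is modeled on~\cite{by}.

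\begin{proof}[Proof of Theorem~\ref{thm:jackson}]
\emph{Step 1: an isometry.} The hypotheses give $|f|\le1$. Put $\Phi=\sqrt{1-f^2/4}+if/2$, so that $|\Phi|=1$. On $[-1,1]$ we have $M(t^n)\le n$. The series of $1-\sqrt{1-t^2/4}$ has nonnegative coefficients, and its derivative at $1$ is $1/\sqrt{12}$. Hence $M(\Phi)\le1/2+1/\sqrt{12}<4/5$.

Let $\omega(t)=(2+it)/(2-it)$. For $t,t'\in[-1,1]$,
\[
t-t'=\big(1-\omega(t)\overline{\omega(t')}\big)\cdot\tfrac i4(2-it)(2+it'),
\]
and the last factor has $\gamma\le5/4$. Also $1-\Phi(z)\overline{\Phi(z')}=-(\Phi(z)-\Phi(z'))\overline{\Phi(z')}$. We can therefore write
\begin{equation}\label{eq:agler}
1-\Phi(z)\overline{\Phi(z')}=\sum_j\big(1-\omega(z_j)\overline{\omega(z_j')}\big)\langle a_j(z),b_j(z')\rangle ,
\end{equation}
where $\|a_j\|^2,\|b_j\|^2\le q_j$ and $\sum_jq_j\le1$. Inner products are linear in the first argument.

Exchange $z$ and $z'$ in \eqref{eq:agler}, conjugate, and average the result with \eqref{eq:agler}. With $\zeta_j^\pm=(a_j\pm b_j)/2$, this replaces the inner product by
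\[
\langle\zeta_j^+(z),\zeta_j^+(z')\rangle-\langle\zeta_j^-(z),\zeta_j^-(z')\rangle .
\]
On the direct sum $\mathcal E$ of two copies of each of the Hilbert spaces, define
\[
\zeta(z)=\bigoplus_j\big(\zeta_j^+(z),\,\omega(z_j)\zeta_j^-(z)\big),\qquad X(z)=\bigoplus_j(z_jI,-z_jI),\qquad O(z)=\omega(X(z)).
\]
Then $\|\zeta\|\le1$ and $O$ is unitary. Since $\omega(-t)=\overline{\omega(t)}$, the identity becomes
\[
1+\langle O(z)\zeta(z),O(z')\zeta(z')\rangle=\Phi(z)\overline{\Phi(z')}+\langle\zeta(z),\zeta(z')\rangle .
\]
Thus $(1,O(z)\zeta(z))\mapsto(\Phi(z),\zeta(z))$ extends to an isometry on the closed span of these vectors. Extend it by zero on the orthogonal complement. We obtain a partial isometry
\[
Y=\begin{pmatrix}a_0&B\\ \xi&T\end{pmatrix}\quad\text{on }\mathbb C\oplus\mathcal E
\]
that does not depend on $z$. Each of its blocks has norm at most one.

\emph{Step 2: averaging.} Fix $z$. We have $\Phi=a_0+BO\zeta$ and $\zeta=\xi+TO\zeta$. Iterating gives
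\[
\Phi-S_n=BO(TO)^n\zeta,\qquad S_n:=a_0+\sum_{r=0}^{n-1}BO(TO)^r\xi .
\]
Since $Y^*(\Phi,\zeta)=(1,O\zeta)$, every $e\in\mathcal E$ satisfies $\overline\Phi\,Be=\langle e,O\zeta\rangle-\langle Te,\zeta\rangle$. For $e=O(TO)^n\zeta$ this reads
\[
\overline\Phi\,(\Phi-S_n)=\langle(TO)^n\zeta,\zeta\rangle-\langle(TO)^{n+1}\zeta,\zeta\rangle .
\]
The right side telescopes. So $F=\frac1N\sum_{n=0}^{N-1}S_n$ satisfies $|\Phi-F|\le2/N$, and hence $|f-2\im F|\le4/N$.

\emph{Step 3: expansion.} Substitute $O=I+2\sum_{r\ge1}(iX/2)^r$ into $F$. This expresses $F$ as a series $\sum_Gc_GG$ of words
\[
G=B\,T_rX\,T_{r-1}X\cdots T_1X\,T_0\,\xi ,
\]
where the $T_i$ are powers of $T$. We count $a_0$ as a word with $r=0$. Each word is a homogeneous polynomial of degree $r=r(G)$ in $z$, bounded by one on the cube. Since $1+2\sum_{r\ge1}(3/4)^r=7$,
\begin{equation}\label{eq:mass}
\sum_G|c_G|\,(3/2)^{r(G)}\le\sum_{n=0}^{N-1}7^n\le7^N .
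\end{equation}
Let $p=2\im\sum_{r(G)\le8N}c_GG$. The omitted terms contribute at most $2\cdot7^N(2/3)^{8N}\le1/N$, which gives the error bound.

If $z_j=w_j^\top x$, then $X=\sum_{i=1}^dx_iX_i$ with $X_i=\bigoplus_j(w_{j,i}I,-w_{j,i}I)$. The condition $|w_j|_2\le1$ gives $\sum_i\|X_ie\|^2\le\|e\|^2$ for every $e$. Applying this $r$ times,
\[
\sum_{i_1,\dots,i_r}|B\,T_rX_{i_r}\cdots T_1X_{i_1}T_0\,\xi|^2\le1 .
\]
Since $\sqrt2\le3/2$, \eqref{eq:tensor} and \eqref{eq:mass} yield $\|p\|_\cH\le2\cdot7^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Lemma~\ref{lem:path} gives $M(f)\le Q$. Apply Theorem~\ref{thm:jackson} to $(f-f(0))/Q$ with $N=\lceil5R\rceil$. The resulting approximation of $f$ has degree at most $8N\le100R$. Its kernel norm is at most $Q(1+2\cdot7^N)\le Qe^{8N}$.
\end{proof}

\subsection{The ReLU activation}

\begin{proof}[Proof of Lemma~\ref{lem:relu}]
Write $t=\eta\sinh y$ and $t'=\eta\sinh y'$, so that $|y|,|y'|\le\rho:=\log(3/\eta)$. The difference quotient of $\sigma_\eta$ is
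\[
\frac12+\frac12\tanh\frac{y+y'}2=\frac12+\frac12\int_0^\infty\frac{\sin(\xi(y+y')/2)}{\sinh(\pi\xi/2)}\,d\xi .
\]
By the addition formula, the sine is an inner product of unit vectors in $\R^2$. It is also a sum of two kernels of rank one, each bounded by $\rho\xi/2$. Its norm $\gamma$ is therefore at most $\min\{1,\rho\xi\}$. Split the integral at $1/\rho$, and use $\sinh a\ge a$ and $\coth a\le1+1/a$:
\[
M(\sigma_\eta)\le\frac12+\frac1\pi+\frac1\pi\log\coth\frac\pi{4\rho}\le1+\frac1\pi\log(1+\rho)\le\lambda_\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We smooth the neurons in order, using only $1$-Lipschitz activations. Consider a neuron $g=a_+$. Let $\tilde a$ be its preactivation after the earlier changes, and let $t=\Pi_a(1)$. The oscillation of $\tilde a$ on the cube is at most $2t$.

If $\tilde a$ does not change sign, let $\tilde g=\tilde a_+$, which is either $\tilde a$ or $0$. Otherwise $|\tilde a|\le2t$, and we let $\tilde g=2t\,\sigma_\eta(\tilde a/(2t))$. Since $\sigma_\eta$ is within $\eta/2$ of ReLU, in both cases
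\[
M(\tilde g)\le\lambda_\eta M(\tilde a),\qquad\|\tilde g-g\|_\infty\le\|\tilde a-a\|_\infty+\eta\,\Pi_a(1).
\]
By \eqref{eq:rec}, $\Pi_g'(1)=\Pi_a'(1)+\Pi_a(1)$. Induction therefore gives
\[
M(\tilde f)\le\Pi_f(\lambda_\eta),\qquad\|\tilde f-f\|_\infty\le\eta\,\Pi_f'(1).
\]

For the first assertion, take $\eta=1/(8R)$. Then $\lambda\ge\lambda_\eta\ge5/4$, and convexity gives $\Pi_f'(1)\le\Pi_f(\lambda)/(\lambda-1)\le4Q$. For the second, take $\eta=1/(2LR)$ and use $\Pi_f'(1)\le LQ$. In both cases $\|\tilde f-f\|_\infty\le\eps/2$ and $M(\tilde f)\le Q'$, with $Q'=Q$ and $Q'=\lambda_\eta^LQ$ respectively.

Apply Theorem~\ref{thm:jackson} to $(\tilde f-\tilde f(0))/Q'$ with $N=\lceil10Q'/\eps\rceil$. The degree is at most $8N\le100Q'/\eps$. The kernel norm is at most $2Q+2Q'7^N\le Qe^{8N}$, because $Q'\le NQ$.
\end{proof}

\subsection{Lipschitz activations}

We use Jackson's theorem in the following form, which is given by the Fej\'er--Korovkin kernel~\cite[Chapter 1]{rivlin}. For each $n\ge1$, there is a positive linear operator on $C[-1,1]$ that preserves constants, takes values in the polynomials of degree at most $n$, and changes an $r$-Lipschitz function by at most $5r/n$. We distribute the degree over scales, in the way that multilevel Monte Carlo distributes samples~\cite{giles}.

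\begin{proof}[Proof of Lemma~\ref{lem:compose}]
By translation, we may assume that the constant $b$ in the definition of $\cK_s$ is zero, and that $\phi(0)=0$. Make $\phi$ constant on each side of $[-1,1]$, so that $|\phi|\le1$.

Fix $k\ge1$. Put $J=\lfloor\log_2k\rfloor$ and $k_j=2^{-j}k$. For $0\le j\le J$, choose $p_j\in\cP_{k_j}$ within $k_j^{-s}$ of $g$, and let $p_{J+1}=0$. Define
\[
r_j=3k_j^{-s},\qquad y_j=(p_j-p_{j+1})/r_j .
\]
Then $\|y_j\|_\infty\le1$, $\deg y_j\le k_j$, $\|y_j\|_\cA\le e^{2k_j}$ and $p_0=\sum_jr_jy_j$.

The function $\phi(\sum_jr_jt_j)$ on $[-1,1]^{J+1}$ is $r_j$-Lipschitz in $t_j$. Apply the Jackson operator in each variable, with degrees
\[
n_j=\lceil n\,2^{j(1+s)/2}\rceil,\qquad n=\frac{60}{s(1-s)} .
\]
The operators are contractions in the supremum norm. So the resulting polynomial $P$ is bounded by one, and the errors add. Since $\sum_{j\ge0}2^{-j(1-s)/2}\le4/(1-s)$,
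\[
\|\phi(g)-P(y_0,\dots,y_J)\|_\infty\le k^{-s}+\sum_j\frac{5r_j}{n_j}\le(1+s)k^{-s}.
\]

In the basis of products of Chebyshev polynomials $\mathsf T_m$, each coefficient of $P$ has absolute value at most $2^{J+1}$. The three-term recurrence gives $\|\mathsf T_m(y_j)\|_\cA\le(3e^{2k_j})^m$. Hence
\[
\|P(y_0,\dots,y_J)\|_\cA\le\prod_j2(n_j+1)(3e^{2k_j})^{n_j}\le\exp\Big(5\sum_jn_jk_j\Big).
\]
The degree is at most $\sum_jn_jk_j$. Moreover $5\sum_jn_jk_j\le Ak$, where $A=2400/(s(1-s)^2)$. Thus $P(y_0,\dots,y_J)\in\cP_{Ak}$.

For $k'\ge A$, taking $k=k'/A$ shows that $\phi(g)/\Lambda(s)$ is within $(k')^{-s}$ of an element of $\cP_{k'}$. For $1\le k'<A$ the zero polynomial suffices, since $\Lambda(s)\ge A^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Apply Lemma~\ref{lem:compose} to $\phi(y)=\sigma(ty)/t$. Lemma~\ref{lem:path} then gives $f\in Q'\cK_s$ whenever $\pn{\theta}{\Lambda(s)}\le Q'$. Let $Q'\ge Q$ and $k_0=(Q'/\eps)^{1/s}$. The additive constant has absolute value at most $Q+Q'$, and $Q'\le k_0Q$. So $f$ is within $\eps$ of an element of $Q\cP_{3k_0}$. By \eqref{eq:tensor}, a monomial of degree $r$ in $z$ has kernel norm at most $2^{r/2}$. Hence \eqref{eq:goal} holds with $k=Ck_0$.

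The function $\Lambda$ is continuous on $(0,1)$. It tends to $1$ at $0$ and to $\infty$ at $1$. For $\lambda>1$, take the largest $s$ with $\Lambda(s)\le\lambda$, and put $Q'=Q$ and $\alpha(\lambda)=1/s$. Then $\alpha(\lambda)\to1$ as $\lambda\to\infty$, and $\Lambda(1/11)<3$ gives $\alpha(3)\le11$.

For $\lambda=1$, take $s=1-1/\log R\ge1/2$ and $Q'=\Lambda(s)^LQ$. Then $R^{1/s}\le e^2R$ and $\Lambda(s)^{1/s}\le C\log^2R$, which gives the stated value of $k$.
\end{proof}

\subsection{Removing the weight}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Discard the neurons of path norm zero, which vanish identically. Using homogeneity, rescale the others to the form
\[
g_i=(a_i)_+,\qquad a_i=e_i+\sum_{j<i}w_{ij}g_j,\qquad c_i+\sum_j|w_{ij}|=1,
\]
where $e_i$ is linear in $z$ and $c_i=\|e_i\|_\cA$. Write $w^\pm$ for the positive and negative parts of $w$, and put
\[
\mu_i=c_i+\sum_jw_{ij}^-,\qquad m_i=c_i+\sum_jw_{ij}^+m_j,\qquad\rho_i=\min\{1,\mu_i/\eta\}.
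\]
By induction, $0\le g_i\le m_i\le1$. We delete the small neurons and give the others a skip connection:
\[
\tilde a_i=e_i+\sum_jw_{ij}\tilde g_j,\qquad
\tilde g_i=\begin{cases}0,&m_i<\eta,\\(1-\rho_i)\tilde a_i+\rho_i(\tilde a_i)_+,&m_i\ge\eta.\end{cases}
\]

We claim that $-\eta\le\tilde g_i\le1$ and $|\tilde g_i-g_i|\le\eta$. This is clear for a deleted neuron. For the others, induction gives $|\tilde a_i-a_i|\le\eta$ and $-\eta-\mu_i\le\tilde a_i\le1$. Where $\tilde a_i\ge0$, we have $\tilde g_i=(\tilde a_i)_+$, and the claim follows. Where $\tilde a_i<0$, the inequality $(1-\rho_i)(\eta+\mu_i)\le\eta$ gives $\max\{\tilde a_i,-\eta\}\le\tilde g_i\le0$. Hence $0\le g_i-\tilde g_i\le\max\{a_i-\tilde a_i,\eta\}\le\eta$.

The ordinary path norm of $\tilde g_i$ is at most one. Its path norm $N_i$ with weight $1+\eta^2/3$ satisfies
\[
N_i\le\Big(1+\frac{\eta\mu_i}3\Big)\Big(c_i+\sum_j|w_{ij}|N_j\Big),
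\]
and $N_i=0$ for a deleted neuron. We show by induction that $N_i\le3-m_i$. For $j<i$, the induction hypothesis also gives $N_j\le3-\eta$, since either $m_j\ge\eta$ or $N_j=0$. Use the first bound on positive edges and the second on negative edges:
\[
c_i+\sum_j|w_{ij}|N_j\le3-m_i-c_i-\eta\sum_jw_{ij}^-\le3-m_i-\eta\mu_i .
\]
The prefactor adds at most $\eta\mu_i$, so the induction closes.

The output is a combination of the $z_j$ and the $g_i$ with absolute coefficient sum at most one. Replacing each $g_i$ by $\tilde g_i$ gives $\tilde f$.
\end{proof}

Let $\soft(a)=\log(1+e^a)$. This function extends holomorphically to $\mathbb C\setminus\{iy:|y|\ge\pi\}$. One uses the principal logarithm for $\re a\le0$, and the identity $\soft(a)=a+\soft(-a)$ for $\re a\ge0$. The next lemma says that it nearly preserves slightly tilted strips.

\begin{lemma}\label{lem:strip}
Let $L\ge1$, $r_0=\log(8L)$ and $|t|\le t_0:=1/(20(r_0+1))$. Put $\psi(a)=\im a-t\re a$. If $|\psi(a)|\le1$, then $\soft(a)$ is defined, and
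\[
|\psi(\soft(a))|\le\max\{|\psi(a)|,\tfrac12\}+\frac1{2L},\qquad|\soft(a)|\le|a|+2 .
\]
\end{lemma}

\begin{proof}
Write $a=r+iy$. If $|r|\ge r_0$, then $\soft(a)$ is within $2e^{-r_0}=1/(4L)$ of either $0$ or $a$, and both bounds follow.

Let $|r|<r_0$. Then $|y-\psi(a)|\le1/20$, so $|y|<\pi/2$. Also $0\le\re\soft(a)\le r_0+1$, so $\psi(\soft(a))$ is within $1/20$ of $\im\soft(a)$. The latter lies between $0$ and $y$, and between $0$ and $y/2$ if $r\le0$. This proves the first bound when $|y|\le1/4$ or $r\le0$.

By symmetry, it remains to treat $r>0$ and $y>1/4$. With $q=e^{-r}$, we have $\soft(a)-a=\log(1+qe^{-iy})$. Its real part lies in $[0,q]$, and its imaginary part is at most $-\frac12q\sin y\le-q/10$. Therefore $-1/20\le\psi(\soft(a))\le\psi(a)$.

Finally, $|\soft(a)|\le\log2+|y|/2\le2$ when $-r_0<r\le0$. The identity $\soft(a)=a+\soft(-a)$ gives the second bound for $0<r<r_0$.
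\end{proof}

The next proof uses the interpolation method of Barvinok~\cite{barvinok}.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Take $Q=1$ and $\eta=1/(4R)$, and apply Lemma~\ref{lem:thin}. Unfold $\tilde f$ into a tree, and replace by zero each neuron that has $L$ neurons above it. A neuron without biases is bounded by its path norm. So the change is at most the total weight of the paths with more than $L$ nonlinearities. This is at most $3(1+\eta^2/3)^{-L}\le\eta$ for
\[
L=\lceil6\eta^{-2}\log(3/\eta)\rceil\le CR^3 .
\]
Call the resulting network $f_1$. Rescale it so that every linear combination in it has absolute coefficient sum at most one.

Let $G(\beta,z)$ be its output on input $\beta z$, with ReLU replaced by $\soft$. For real $\beta>0$, induction gives $|G(\beta,z)-\beta f_1(z)|\le L$. Put $\beta_0=L/\eta$. Then $G(\beta_0,\cdot)/\beta_0$ is within $3\eta$ of $f$.

Now let $\beta$ be complex, with $|\im\beta|<\frac12+t_0|\re\beta|$. Choose $|t|\le t_0$ with $|\psi(\beta)|\le1/2$. The map $\psi$ is real linear. By Lemma~\ref{lem:strip}, a node computed with at most $l$ nested nonlinearities has $|\psi|\le\frac12+\frac l{2L}$ and modulus at most $|\beta|+2l$. So $G(\cdot,z)$ is holomorphic in this region, with $|G|\le|\beta|+2L$.

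The function $\varphi(w)=(1-w)^{-t_0/2}-1$ maps the unit disc into the region, because $\tan(\pi t_0/4)\le t_0$. It vanishes at $0$, and its Taylor coefficients lie in $[0,1]$. Write
\[
G(\varphi(w),z)=\sum_{n\ge0}H_n(z)w^n .
\]
Each $H_n$ is a real polynomial of degree at most $n$. Put $N=(1+\beta_0)^{2/t_0}\le R^{C\log R}$ and $w_0=1-1/N$, so that $\varphi(w_0)=\beta_0$. On the circle $|w|=1-\frac1{2N}$, the series is bounded by $2N+2L\le4N$. Cauchy's estimate gives $|H_n(z)|w_0^n\le4N(1-\frac1{2N})^n$. The terms beyond $n_0=\lceil N^2\rceil$ therefore sum to at most $8N^2e^{-N/2}\le1$. Hence
\[
p=\beta_0^{-1}\sum_{n\le n_0}H_nw_0^n\qquad\text{satisfies}\qquad\|f-p\|_\infty\le4\eta=1/R .
\]

It remains to bound the coefficients. Give a series $\sum_nq_n(z)w^n$ the submultiplicative norm $\sum_n\|q_n\|_\cA\,2^{-(L+1)n}$. Each input $\varphi(w)z_j$ has norm at most $2^{-L}$. Since $|\soft'|\le1$ on the strip $|\im a|\le\pi/2$, the Taylor coefficients of $\soft$ of positive order at a real point have modulus at most one. So a nonlinearity at most doubles the norm of the nonconstant part, provided that this norm is at most $1/2$. After $L$ nonlinearities, the norm is at most one. As $|H_0|\le L$, we get $\|p\|_\cA\le L+2^{(L+1)n_0}$. Thus $p\in\cP_{2Ln_0}$, and \eqref{eq:tensor} completes the proof.
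\end{proof}

\subsection{A priori estimate and two-layer networks}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $f\in\cF$, take $p$ from \eqref{eq:goal}, and put $\tau=Qn^{-1/4}$. We follow the standard analysis of stochastic gradient descent. Convexity, $|\ell'|\le1$ and $\kappa(x,x)\le2$ give
\[
\|\phi_{i+1}-p\|_\cH^2\le\|\phi_i-p\|_\cH^2-2\tau\big[\ell(\phi_i(x_i),y_i)-\ell(p(x_i),y_i)\big]+2\tau^2 .
\]
Take expectations, sum over $i$, and use $\|p\|_\cH\le Qn^{1/4}$:
\[
\E\,\cL(\hat h)-\cL(p)\le\frac{\|p\|_\cH^2}{2\tau n}+\tau\le\tfrac32Qn^{-1/4}\le\tfrac32Qe^{-R}\le\eps .
\]
Finally, $\cL(p)\le\cL(f)+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barron}]
In both cases the proof gives $p\in Q\cP_{k'}$, with $k'$ of the stated order. With independent random signs $\xi_i$,
\[
z_{j_1}\cdots z_{j_r}=\frac{r^r}{r!}\,\E\big[\xi_1\cdots\xi_r\,t^r\big],\qquad t=\frac1r\sum_i\xi_iz_{j_i}.
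\]
Here $t$ is a linear form in $x$ of dual norm at most one. For $r\ge2$,
\[
t^r=\int_0^1r(r-1)b^{r-2}\big[(t-b)_++(-1)^r(-t-b)_+\big]\,db .
\]
Together with $t=t_+-(-t)_+$, this shows that a monomial of degree $r\ge1$ has Barron norm at most $4re^r$. Enlarging the constants in $k$ gives the first assertion. Sampling $m$ neurons from this representation gives mean squared error at most $Q^2e^{2k}/m$, which proves the second.
\end{proof}

\section{Comparison with layer-by-layer estimates and lower bounds}\label{sec:compare}

Table~\ref{tab} lists the values of $k$. Each gives both the degree and, up to a constant factor, the exponent in the running time.

\begin{table}[ht]
\centering
\caption{Order of $k$, with $R=Q/\eps$. Constants may depend on a fixed depth. In the first row, the bounds on the weights are also fixed.}\label{tab}
\small
\begin{tabular}{lllll}
\toprule
Activation & Constraint & Depth & $k$ & Source\\
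\midrule
ReLU & layerwise norms & fixed $L$ & $\eps^{-L}$ & \cite{gkkt}\\
ReLU & path norm & fixed $L$ & $R(\log\log R)^L$ & Theorem~\ref{thm:main}(b)\\
ReLU & path norm & any & $R^{O(\log R)}$ & Theorem~\ref{thm:plain}\\
$1$-Lipschitz & path norm & fixed $L$ & $R(\log R)^{2L}$ & Theorem~\ref{thm:main}(c)\\
$1$-Lipschitz & weight $\lambda>1$ & any & $R^{\alpha(\lambda)}$ & Theorem~\ref{thm:main}(c)\\
$\tanh$, $\sin$, logistic & path norm & any & $R$ & Theorem~\ref{thm:main}(a)\\
\bottomrule
\end{tabular}
\end{table}

The closest work is that of Goel, Kanade, Klivans and Thaler~\cite{gkkt}. The reduction from learning to polynomial approximation comes from there and from~\cite{sss}. What is new here is the approximation. Zhang, Lee and Jordan~\cite{zlj} treat certain entire activations. Their running time is polynomial in $1/\eps$, with a constant that is an iterated exponential in the depth. Their bound is thus the better one when the depth and the weights are fixed and $\eps\to0$. For Frobenius norms, the depth reduction of~\cite{grs} could be combined with a layer-by-layer approximation, but the degree would then be exponential in a power of $R$.

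Venturi, Jelassi, Ozuch and Bruna~\cite{vjob} convert deep networks into shallow ones of polynomial size at fixed depth and accuracy. Their exponent is a power of $1/\eps$ that grows with the depth. Corollary~\ref{cor:barron} lowers it to $1+o(1)$, and the size depends on neither the dimension nor the original width. This is consistent with the separations in~\cite{owss,powss}, in which $Q/\eps$ is unbounded. In the spirit of~\cite{ses}, the corollary shows that any superpolynomial separation between deep and two-layer ReLU networks must have this feature.

A network of fixed depth can also be viewed as a nested expectation. Quantum algorithms estimate these with $\eps^{-1}\operatorname{polylog}(1/\eps)$ queries~\cite{bhsw,swb}. Through the polynomial method~\cite{bbcmw}, this is closely related to the fixed-depth degree bound in Theorem~\ref{thm:main}(c). Those results treat the depth as a constant.

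Finally, the linear dependence on $R$ cannot be improved. The following bounds use standard arguments, which are given in the appendix.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $R\ge C$.
\begin{enumerate}
\item Let $\sigma$ be ReLU, $\tanh$ or $\sin$, and let $d\ge R^2$. Take any kernel on the ball whose diagonal is at most $2$. Some $f\in\cF_1^Q$ with one hidden layer has uniform distance more than $\eps$ from every function of kernel norm at most $Qe^{cR}$. The same holds for its distance from every polynomial of degree at most $cR$.
\item On the cube with $d\ge R^2$, some ReLU network in $\cF_1^Q$ with two hidden layers has uniform distance more than $\eps$ from every $h$ with $\|h\|_\cB\le Qe^{cR}$.
\item Let $\sigma=\sin$ and $d=\lfloor R/13\rfloor$. A statistical query algorithm that learns single neurons in $\cF_1^Q$ on the ball, to excess absolute loss $2\eps$, needs $e^{cR}$ queries or a tolerance of at most $e^{-cR}$.
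\end{enumerate}
\end{theorem}

By part 2 and Corollary~\ref{cor:barron}, the worst-case Barron norm needed to approximate a ReLU network on the cube is $Q\exp(R^{1+o(1)})$, for every fixed $L\ge2$.

\section{Conclusion}\label{sec:conclusion}

The power of $Q/\eps$ that governs polynomial approximation and kernel learning of norm-bounded networks equals one at every fixed depth. For the usual sigmoidal activations, the depth does not enter the bound at all. The weighted path norm, which was introduced to control generalization, thus controls computation as well.

Two questions remain open. For ReLU networks of unbounded depth with the ordinary path norm, we have placed the degree only between $R$ and $R^{O(\log R)}$. For ReLU and $\tanh$, our lower bounds concern polynomials and kernels, so an algorithm of another kind might still achieve a smaller exponent.

\appendix

\section{Details for Section~\ref{sec:compare}}

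\subsection{A lower bound for factorizations}

Let $\chi$ be $\tanh$, $\sin$, or the ramp $t_+-(t-1)_+$. In each case $\chi$ is $1$-Lipschitz, $|\chi|\le1$, $\chi(0)=0$ and $\chi(1)\ge1/2$.

\begin{lemma}\label{lem:lower}
Let $r\ge4$ and $m\ge(16r)^2$.
\begin{enumerate}
\item A polynomial within $3/16$ of $\chi(rt)$ on $[-\frac12,\frac12]$ has degree at least $r/56$.
\item If a real kernel $K$ on $\{\pm1\}^m$ satisfies $|K(s,s')-\chi(rs^\top s'/m)|\le1/16$, then $\gamma(K)\ge2^{r/56}/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Such a polynomial is bounded by $3$ on $[-\frac12,\frac12]$, and it increases by at least $1/8$ between $0$ and $1/r$. If its degree is $k$, Bernstein's inequality bounds its derivative on $[0,\frac14]$ by $3k/\sqrt{3/16}\le7k$. This proves part 1.

For part 2, let $K(s,s')=\langle a(s),b(s')\rangle$. Let $s$ be uniform and $s_i'=s_i\xi_i$, where the $\xi_i$ are independent signs with mean $t$. The Fourier--Walsh expansion gives
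\[
g(t):=\E K(s,s')=\sum_{S\subseteq\{1,\dots,m\}}\langle\hat a(S),\hat b(S)\rangle\,t^{|S|}.
\]
By Cauchy--Schwarz and Parseval, $\|g\|_\cA\le\gamma(K)$. Also $|g(t)-\chi(rt)|\le1/16+r/\sqrt m\le1/8$. Deleting the terms of degree at least $r/56$ changes $g$ by at most $\gamma(K)2^{-r/56}$ on $[-\frac12,\frac12]$. By part 1, this quantity must exceed $1/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $r=R/128$.

For part 1, let $f_{s'}(x)=16\eps\,\chi(rx^\top s'/\sqrt d)$, where $s'\in\{\pm1\}^d$. Each of these networks has at most two neurons and path norm at most $32\eps r\le Q$. The degree bound follows from the first part of Lemma~\ref{lem:lower}, by restriction to a line. Suppose that each $f_{s'}$ is within $\eps$ of a function $h_{s'}$ of kernel norm at most $B$. By the reproducing property, $K(s,s')=h_{s'}(s/\sqrt d)/(16\eps)$ has $\gamma(K)\le\sqrt2B/(16\eps)$. The second part of the lemma gives $B\ge\eps2^{r/56}/\sqrt2>Qe^{cR}$.

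For part 2, let $m=\lfloor d/2\rfloor$ and let $\chi$ be the ramp. For $x,x'\in[-1,1]^m$, put
\[
f(x,x')=16\eps\,\chi\Big(\frac rm\sum_i\big(|x_i+x_i'|-1\big)\Big).
\]
This network has two hidden layers and path norm at most $128\eps r=Q$, and it vanishes at $0$. On sign vectors it equals $16\eps\,\chi(rx^\top x'/m)$.

ReLU on $[-1,1]$ extends to a periodic piecewise linear function, whose Fourier series converges absolutely. Each Fourier mode of a linear form is a product of a function of $x$ and a function of $x'$, both of modulus one. Hence $\gamma(h)\le C\|h\|_\cB$ for every $h(x,x')$. If $h$ is within $\eps$ of $f$, Lemma~\ref{lem:lower} gives $\|h\|_\cB\ge c\,\eps2^{r/56}$, which proves part 2.

For part 3, let $x=s/\sqrt d$, with $s$ uniform on $\{\pm1\}^d$. For each $S\subseteq\{1,\dots,d\}$, the label
\[
y=8\eps\prod_{i\in S}s_i=8\eps\,\sin\Big(\frac\pi2\Big(1+|S|-\sqrt d\sum_{i\in S}x_i\Big)\Big)
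\]
is computed by one neuron of path norm at most $4\pi\eps d\le Q$. If $\E|h(x)-y|\le2\eps$, then the sign of $h$ predicts the parity with error at most $1/4$. Learning the $2^d$ parities to this error requires $2^{\Omega(d)}$ statistical queries or tolerance $2^{-\Omega(d)}$~\cite{bfjkmr}. \qed

\end{document}
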